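\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,tcolorbox,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Cl}{\mathcal{C}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\fh}{\widehat{f}}
\newcommand{\fs}{f^*}
\newcommand{\MSE}{\mathcal{E}(\fh)}
\newcommand{\Eh}{\widehat{\mathrm{MSE}}}
\newcommand{\Opt}{\mathrm{Opt}^\star}
\newcommand{\Oh}{\widehat{\mathrm{Opt}}}
\newcommand{\Nh}{\widehat{N}}
\newcommand{\Db}{\overline{D}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\DeclareMathOperator{\Var}{var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}

\title{\bf Three refits estimate the prediction error of a black box}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

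\begin{abstract}
Wild refitting gives upper bounds on the mean-squared error (MSE) of a least-squares method that is available only as a black box. We show that the realized MSE can also be \emph{estimated}, and we determine how accurately. The main obstacle is the realized noise energy, which limits Stein's risk estimate to accuracy $n^{-1/2}$. We recover this energy by refitting at a very small noise scale. For any compact convex class containing the regression function, and Gaussian noise of known covariance, three refits and a data-free calibration estimate the MSE to within the wild complexity at the parametric radius $\sigma/\sqrt n$. Exponentially many adaptive refits cannot do better: the bound is sharp for Sobolev and total variation balls, and sharp up to logarithms for nonparametric norm balls of cotype two. For smoothness $\alpha>1/2$, the optimal black box accuracy is $n^{-1+1/(4\alpha)}$. This is polynomially smaller than the minimax MSE, yet on Sobolev balls it is polynomially larger than the accuracy available when the class is known. For unknown heteroskedastic symmetric noise, a residual-based version still has error of smaller order than the minimax MSE on symmetric Donsker classes of smoothness $\alpha>1/2$. For $\alpha<1/2$, no procedure with polynomially many refits has this property.
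\end{abstract}

\section{Introduction}

Suppose that we observe $y_i=\fs(x_i)+w_i$ for $i=1,\dots,n$, and pass the responses to a least-squares routine that returns a fit $\fh$. We would like to know the error $\MSE=\|\fh-\fs\|_n^2$ of this particular fit. Expanding a square gives
\begin{equation}\label{EqnDecomp}
\MSE=\underbrace{\|y-\fh\|_n^2}_{\text{training error}}\;-\;\underbrace{\|w\|_n^2}_{\text{noise energy}}\;+\;2\underbrace{\ip{w}{\fh-\fs}_n}_{\text{optimism }\Opt},
\end{equation}
where $\ip{u}{v}_n=\frac1n\sum_i u_iv_i$. Two of the three terms are unobserved. The optimism has received most of the attention, but the noise energy is the harder one. Even for standard Gaussian noise it fluctuates by $n^{-1/2}$, whereas the MSE in most classical problems is far smaller.

\subsection{Earlier work on risk estimation}

Wainwright~\cite{Wai25} introduced \emph{wild refitting}, in which the method is rerun on responses built from sign-flipped residuals, as in the wild bootstrap~\cite{Wu86,Mam93}. The refit bounds the optimism, and the estimation error, through a local \emph{wild complexity} evaluated at twice the estimation error. Hu and Simchi-Levi extended the method to other losses and to random design~\cite{HSa,HSb,HSc}. These guarantees are one-sided, and they do not estimate the noise energy.

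Stein's unbiased risk estimate (SURE)~\cite{Ste81} is two-sided, and its optimism term can be computed from perturbed refits~\cite{Bre92,RBU08,OLT21}. It replaces the noise energy by its mean, so its error is of order $n^{-1/2}$; see Bellec and Zhang~\cite{BZ21}. The same barrier is known for confidence balls when $\fs$ is unrestricted~\cite{Li89}. Chatterjee~\cite{Cha14} showed that the error of convex least squares concentrates, but around a value that depends on the unknown $\fs$.

Accuracy beyond $n^{-1/2}$ is possible when the class has an explicit description in a basis. This is the subject of work on quadratic functionals and adaptive confidence sets~\cite{BR88,CL05,RV06}. The closest geometric result is due to Wei, Wainwright and Guntuboyina~\cite{WWG19}, who bound the squared radius of the likelihood ratio test against a convex cone by the Gaussian width of the cone. A localized form of that width governs our problem.

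\subsection{Contributions}

Let $W_n(s)$ be the wild complexity of the class at radius $s$, and let $r_n$ be its critical radius, so that $W_n(r_n)\approx r_n^2$ is the usual bound on the MSE. Both are defined in Section~\ref{SecComplex}. We prove the following.
\begin{enumerate}
\item[(a)] For every compact convex class and known Gaussian noise, three refits estimate $\MSE$ to within $W_n(\sigma/\sqrt n)+\sigma^2/n$, up to a constant. They also give a two-sided confidence interval.
\item[(b)] For unknown heteroskedastic symmetric noise and symmetric Donsker classes, the same formula applied to the residuals has accuracy $W_n(s)$, where $s$ is the geometric mean of $r_n$ and the parametric radius.
\item[(c)] The accuracy in (a) cannot be improved by exponentially many adaptive refits. This lower bound applies to each individual class that contains a large enough Euclidean ball.
\end{enumerate}
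To our knowledge, these are the first black box estimates of the MSE over general convex classes that pass the $n^{-1/2}$ barrier, and the first matching lower bounds.

Several ingredients are borrowed. Measuring the noise in a larger model is familiar from Mallows' $C_p$~\cite{Mal73} and from undersmoothing. Our optimism term is a form of the variance gradient correction of Gupta, Huang and Rusmevichientong~\cite{GHR21}. Hiding a vertex from an oracle is a classical device in computational convexity~\cite{BF87,Bri01}; here the vertex must stay hidden from a procedure that also holds a noisy observation of it.

\paragraph{Organization:} Section~\ref{SecSetup} describes the procedure. Section~\ref{SecMain} states the guarantees and the lower bound. Section~\ref{SecProofs} contains the proofs, and Section~\ref{SecDiscuss} lists what remains open.

\section{Problem set-up}\label{SecSetup}

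\subsection{Constrained least squares with fixed design}

We identify a function with its vector of values at the design points. The class $\Cl\subset\R^n$ is compact and convex, and $\fs\in\Cl$. Our only access to $\Cl$ is through the method
\[
\M(u)=\arg\min_{f\in\Cl}\|u-f\|_n^2,\qquad\text{with training error}\qquad R(u)=\|u-\M(u)\|_n^2 .
\]
The fit is $\fh=\M(y)$, and any further call to $\M$ is a \emph{refit}. We call the class \emph{symmetric} if $\Cl=-\Cl$, as it is for any norm constraint.

Throughout, $g$ is a standard Gaussian vector, $\varepsilon$ is a Rademacher vector, $\circ$ is the entrywise product, and $|\cdot|$ is the Euclidean norm. The letters $C$ and $c$ denote positive universal constants whose values may change.

\subsection{Noise energy and the gain}

When the truth is $f\in\Cl$ and the noise is $\rho v$, least squares absorbs part of the noise energy. We call this part, after rescaling, the \emph{gain}:
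\begin{equation}\label{EqnGain}
G_\rho(v;f)=\|v\|_n^2-\frac{R(f+\rho v)}{\rho^2}=\sup_{u\in(\Cl-f)/\rho}\big\{2\ip{v}{u}_n-\|u\|_n^2\big\}.
\end{equation}
We have $\|w\|_n^2=R(y)+G_1(w;\fs)$, and the gain concentrates well. Its mean, however, depends on $\fs$ by as much as the MSE itself.

The remedy is to shrink the responses toward a known point $f_0\in\Cl$. The vector $f_0+\rho(y-f_0)$ is a dataset with noise $\rho w$ and truth $(1-\rho)f_0+\rho\fs$. For small $\rho$ this truth is nearly known, so the gain can be simulated. The price is that the gain fluctuates more as $\rho$ decreases.

\subsection{Shrunken refitting}

\begin{tcolorbox}[colback=gray!15,colframe=gray!60,title={\textcolor{black}{\bf Shrunken Refitting}}]
{\bf Inputs:} Method $\M$, responses $y$ and fit $\fh$; center $f_0\in\Cl$; scales $\rho,\tau\in(0,1]$; synthetic noise vectors $z$ and $z'$.
\begin{enumerate}
\item[(i)] Refit on the shrunken responses and on shrunken synthetic noise, and set
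\[
\Nh=\|z'\|_n^2+\rho^{-2}\big\{R\big(f_0+\rho(y-f_0)\big)-R(f_0+\rho z')\big\}.
\]
\item[(ii)] Refit on perturbed responses, and set
\[
\Oh=\tau^{-2}\big\{\|y+\tau z-\fh\|_n^2-R(y+\tau z)\big\}.
\]
\end{enumerate}
{\bf Output:} $\quad\Eh=\|y-\fh\|_n^2-\Nh+2\,\Oh$.
\end{tcolorbox}

If the noise law is known, $z$ and $z'$ are independent draws from it. Otherwise we use the \emph{wild choice}
\begin{equation}\label{EqnWild}
z'=\varepsilon\circ(y-\fh),\qquad z=\zeta\circ(y-\fh),\qquad \zeta_i=\frac{\sqrt{1+\tau^2}\;\eta_i-1}{\tau},
\end{equation}
where the $\eta_i$ are i.i.d.\ signs with mean $(1+\tau^2)^{-1/2}$, and $(\varepsilon,\eta)$ is independent of the data. Each $\zeta_i$ has mean zero and variance one. For independent symmetric noise, $w+\tau\zeta\circ w$ has exactly the law of $\sqrt{1+\tau^2}\,w$.

\subsection{A simple illustration: Tikhonov and TV constraints}\label{SecIllus}

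Consider the constrained forms of the two estimators compared in~\cite{Wai25}:
\[
\Cl_{\rm Tik}=\Big\{f: f_1^2+n\sum_{i<n}(f_{i+1}-f_i)^2\le1\Big\},\qquad
\Cl_{\rm TV}=\Big\{f:|f_1|+\sum_{i<n}|f_{i+1}-f_i|\le1\Big\}.
\]
At unit noise level, both classes have the following rates; see Section~\ref{SecTogether}.
\begin{center}
\begin{tabular}{ll}
\toprule
Error of SURE & $n^{-1/2}$\\
Worst-case MSE (the quantity to be estimated) & $n^{-2/3}$\\
Error bound for three refits, unknown noise & $n^{-17/24}$\\
Error bound for three refits, known Gaussian noise & $n^{-3/4}$\\
Lower bound for $\exp(cn^{1/4})$ refits & $n^{-3/4}$\\
\bottomrule
\end{tabular}
\end{center}

\section{Analysis and non-asymptotic guarantees}\label{SecMain}

We prove three theorems. Theorem~\ref{ThmKnown} treats known Gaussian noise, Theorem~\ref{ThmWild} treats the wild choice, and Theorem~\ref{ThmLower} is the lower bound.

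\subsection{Assumptions and wild complexity}\label{SecComplex}

\paragraph{Noise conditions:} We assume that every differentiable convex $F:\R^n\to\R$ of at most quadratic growth satisfies
\begin{equation}\label{EqnNoise}
\E F(w)\le \E F(\sigma g)\qquad\text{and}\qquad \Var F(w)\le\sigma^2\,\E|\nabla F(w)|^2 .
\end{equation}
This holds for $w\sim N(0,\Sigma)$ with $\Sigma\preceq\sigma^2I$, by the Jensen and Gaussian Poincar\'e inequalities. It holds for independent symmetric $w_i$ bounded by $\sigma/\sqrt2$, by the Jensen and Efron--Stein inequalities. It is preserved under independent sums, with the values of $\sigma^2$ adding.

\paragraph{Wild complexity:} We use a population version of the wild complexity of~\cite{Wai25}, with Gaussian multipliers and maximized over the center:
\[
W_n(s)=\sup_{f'\in\Cl}\;\E\sup_{f\in\Cl,\ \|f-f'\|_n\le s}\ip{\sigma g}{f-f'}_n,\qquad V_n(s)=W_n(s)+s^2,\qquad \rho(s)=\frac{s^2}{V_n(s)} .
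\]
The function $W_n$ is non-decreasing, and $W_n(s)/s$ is non-increasing because $\Cl$ is convex. The \emph{critical radius} $r_n$ is the smallest $r\ge\sigma/\sqrt n$ with $W_n(r)\le r^2$. The mean gain, its maximum, and the \emph{centering error} of $f_0$ are
\[
D_\rho(f)=\E\, G_\rho(w;f),\qquad \Db_\rho=\max_{f\in\Cl}D_\rho(f),\qquad \delta=\Db_\rho-D_\rho(f_0).
\]

\begin{lemma}[From noise energy to wild complexity]\label{LemGain}
Let $f_\rho=(1-\rho)f_0+\rho\fs$. Under condition~\eqref{EqnNoise}:
\begin{enumerate}
\item[(a)] $\Nh-\|w\|_n^2=G_\rho(z';f_0)-G_\rho(w;f_\rho)$.
\item[(b)] $|D_\rho(f_\rho)-D_\rho(f_0)|\le\delta+\rho\Db_\rho$.
\item[(c)] $\Db_1\le\Db_\rho\le 2W_n(s)/\rho+V_n(s)^2/s^2$ for every $s\ge\sigma/\sqrt n$. In particular, $\Db_{\rho(s)}\le3V_n(s)^2/s^2$ and $\Db_1\le6r_n^2$.
\end{enumerate}
\end{lemma}

Part (b) is the reason the method works. If $f_0$ maximizes the mean gain, then the unknown $\fs$ changes that mean by a fraction at most $\rho$. A suitable center can be found without the data.

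\begin{lemma}[Finding a center]\label{LemCenter}
If the class is symmetric and $-w$ has the law of $w$, then $f_0=0$ has $\delta=0$. In general, start from any $f^1\in\Cl$ and iterate
\[
f^{j+1}=(1-\tfrac1n)f^j+\tfrac1n\M(f^j+\rho z^j),
\]
where the $z^j$ are independent copies of $w$. If $\Cl$ has $\|\cdot\|_n$-diameter at most $d$ and $T\ge(nd/(\rho\sigma))^2$, then the average $f_0$ of $f^1,\dots,f^T$ satisfies $\E\delta\le2\sigma^2/n$.
\end{lemma}

Both lemmas are proved in Section~\ref{SecLemmas}. Since $\rho(s)\ge1/(1+\sqrt n)$ for $s\ge\sigma/\sqrt n$, the number of iterations is polynomial in $n$ and $d/\sigma$. They are needed once per class and noise law, and not at all for norm constraints.

\subsection{Estimating the MSE under known noise}

\begin{theorem}[Accuracy of three refits]\label{ThmKnown}
Let $w,z,z'$ be independent $N(0,\Sigma)$ vectors with $\Sigma\preceq\sigma^2I$, and let $\tau\le1/(2n)$. Fix $t\ge1$ and put $s=t\sigma/\sqrt n$. For every $\fs\in\Cl$ and $\rho\in(0,1]$, with probability at least $1-e^{-t^2}$,
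\begin{equation}\label{EqnKnown}
\big|\Eh-\MSE\big|\le\delta+\rho\Db_\rho+C\Big\{s\sqrt{\Db_\rho}+s^2\Big\}.
\end{equation}
For $\rho=\rho(s)$, this gives
\begin{equation}\label{EqnKnownTuned}
\big|\Eh-\MSE\big|\le\delta+C\Big\{W_n\Big(\frac{t\sigma}{\sqrt n}\Big)+\frac{t^2\sigma^2}{n}\Big\}.
\end{equation}
The same bounds hold for $|\Nh-\|w\|_n^2|$.
\end{theorem}
\noindent The proof is in Section~\ref{SecProofKnown}.

\paragraph{Size of the error:} The MSE is controlled by the wild complexity at radius $r_n$, whereas the error in estimating it is controlled by the same function at radius $\sigma/\sqrt n$. Since $W_n(s)\le\sigma s$, the order in~\eqref{EqnKnownTuned} is never worse than the $\sigma^2/\sqrt n$ of SURE.

\paragraph{Calibration and confidence intervals:} The quantity $D_\rho(f_0)$ is the mean of the observable gain $G_\rho(z';f_0)$. So the bound~\eqref{EqnKnown} can be minimized over dyadic $\rho$ by simulation, before the data are seen. Moreover, inequality~\eqref{EqnGainConc} below gives $\Db_\rho\le\delta+2G_\rho(z';f_0)+Cs^2$ with probability at least $1-e^{-t^2}$. When $\delta=0$, the interval
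\[
\Eh\pm C\Big\{\rho\, G_\rho(z';f_0)+s\sqrt{G_\rho(z';f_0)}+s^2\Big\}
\]
therefore contains $\MSE$ with probability at least $1-2e^{-t^2}$.

\paragraph{Other estimators:} Under known noise, $\Nh$ does not involve $\fh$. It can be inserted in~\eqref{EqnDecomp} for any estimator of $\fs\in\Cl$, such as a penalized fit or a neural denoiser. The only further error is that of the optimism estimate, which is quantified for Stein's formula in~\cite{BZ21}.

\subsection{Estimating the MSE under unknown noise}

If the noise law is unknown, the class must not be able to absorb individual responses. We require that, for some $\kappa\ge\sigma$,
\begin{equation}\label{EqnDonsker}
\E\sup_{f\in\Cl}\ip{\varepsilon\circ v}{f}_n\le\frac{\kappa\|v\|_n}{\sqrt n}\qquad\text{for all }v\in\R^n .
\end{equation}
This is a uniform Donsker-type condition. It holds with $\kappa$ independent of $n$ for the unit ball of a bounded kernel, and for any bounded class with a finite uniform entropy integral~\cite{VW96}. The latter case covers both classes of Section~\ref{SecIllus}.

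\begin{theorem}[Accuracy with wild noise]\label{ThmWild}
Suppose that the $w_i$ are independent and symmetric and satisfy~\eqref{EqnNoise}, and that $\Cl$ is symmetric and satisfies~\eqref{EqnDonsker}. Use $f_0=0$ and the wild choice~\eqref{EqnWild}. Then for every $\fs\in\Cl$ and all $\rho,\tau\in(0,1]$,
\begin{equation}\label{EqnWildBound}
\E\big|\Eh-\MSE\big|\le C\Big\{\rho\Db_\rho+\sigma\sqrt{\Db_\rho/n}+\tau^2r_n^2+\frac{\kappa r_n}{\sqrt n}\Big(\frac1\rho+\frac1{\tau^2}\Big)\Big\}.
\end{equation}
If $\kappa/\sqrt n\le r_n$ and $s^2=\kappa r_n/\sqrt n$, then the choices $\rho=\rho(s)$ and $\tau^2=s/r_n$ make the right side at most $CV_n(s)$.
\end{theorem}
\noindent The proof is in Section~\ref{SecProofWild}. The noise law may differ from one observation to the next, and no data are held out.

\subsection{A lower bound for all black box procedures}

A \emph{$Q$-refit procedure} receives $y$ and $\fh$, calls $\M$ at most $Q$ times, and returns a number $T$. Its queries may be randomized, adaptive and unbounded, and its computation is unrestricted.

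Suppose that $\Cl$ contains a $k$-dimensional $\|\cdot\|_n$-ball with center $f_0$ and radius $b$. Put
\[
B=\sigma b\sqrt{k/n}.
\]
The \emph{neighbors} of $\Cl$ are $\Cl$ itself and the classes $\conv(\Cl\cup\{f_0-\theta,f_0+\theta\})$ with $\|\theta\|_n^2=B/20$. The procedure may know $\Cl$ completely. It does not know which neighbor the black box implements.

\begin{theorem}[Black box lower bound]\label{ThmLower}
There is a universal $C_0$ with the following property. Suppose that $k\ge C_0nr_n^2/\sigma^2$, $B\ge C_0\sigma^2/n$ and $Q\le\exp(nB/\sigma^2)$. Consider either of two settings:
\begin{enumerate}
\item[(a)] $b\le\sigma/\sqrt n$, and the noise is known to be $N(0,\sigma^2I)$.
\item[(b)] $k=n$, and the noise is only known to be i.i.d., symmetric, and to satisfy~\eqref{EqnNoise} with $2\sigma$ in place of $\sigma$.
\end{enumerate}
Then for every $Q$-refit procedure there are a neighbor of $\Cl$, a function $\fs$ in that neighbor, and an admissible noise law, for which
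\[
\Pb\big[\,|T-\MSE|\ge B/80\,\big]\ge 0.4 .
\]
In setting (a), the value of $V_n(\sigma/\sqrt n)$ for each neighbor is at most $C$ times its value for $\Cl$.
\end{theorem}
\noindent The proof is in Section~\ref{SecProofLower}.

Theorems~\ref{ThmKnown} and~\ref{ThmLower} match when $B\asymp W_n(\sigma/\sqrt n)$, that is, when the complexity at the parametric radius is carried by a Euclidean ball. For many norms this is automatic, up to logarithms. A norm has \emph{cotype two with constant $K$} if $\sum_j\|v_j\|^2\le K^2\,\E\|\sum_jg_jv_j\|^2$ for all finite families of vectors $v_j$.

\begin{lemma}[Euclidean balls carry the complexity]\label{LemCotype}
If $\Cl$ is the unit ball of a norm of cotype two with constant $K$, then it contains a ball of radius $b\le\sigma/\sqrt n$ for which $B\ge c\,W_n(\sigma/\sqrt n)/(K\log^2(en))$.
\end{lemma}

The proof is in Section~\ref{SecProofCotype}. The constant $K$ is bounded universally for Hilbert norms, for norms of the form $\|Af\|_1$ (including graph total variation and trend filtering), and for the nuclear norm~\cite{TJ74}. The side conditions of Theorem~\ref{ThmLower} hold once $W_n(\sigma/\sqrt n)\ge CK\log^2(en)\,\sigma r_n/\sqrt n$. This is what we mean by a \emph{nonparametric} class. For comparison, a class that is locally a linear model has $W_n(\sigma/\sqrt n)\asymp\sigma r_n/\sqrt n$.

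\subsection{Combining the bounds}\label{SecTogether}

Let $\sigma=1$. We say that a symmetric class has \emph{smoothness} $\alpha$ if, for some $A$ independent of $n$, its metric entropy at each scale $u$ is at most $Au^{-1/\alpha}$, and for each $k\le n$ it contains a $k$-dimensional ball of radius $k^{-\alpha}/A$. Sobolev ellipsoids of order $\alpha$ have this property. Both classes of Section~\ref{SecIllus} have it with $\alpha=1$. For the TV class, the balls consist of functions that are constant on $k$ blocks of nearly equal size.

\begin{corollary}\label{CorRates}
For a class of smoothness $\alpha$ and all large $n$, the following hold with constants depending on $\alpha$, $A$ and, where it appears, $\kappa$. The lower bounds are in the sense of Theorem~\ref{ThmLower}.
\begin{enumerate}
\item[(a)] Let $\alpha>1/2$, so that $r_n^2\asymp n^{-2\alpha/(2\alpha+1)}$. Under standard Gaussian noise, three refits attain accuracy
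\[
n^{-1+1/(4\alpha)},
\]
and $\exp(cn^{1/(4\alpha)})$ refits cannot improve this order. Under the conditions of Theorem~\ref{ThmWild} with bounded $\kappa$, the wild version attains the geometric mean of this rate and $r_n^2$. With $\rho=\tau=1/\log n$, which requires no knowledge of the class or the noise, its error is $o(r_n^2)$.
\item[(b)] Let $\alpha<1/2$, so that $r_n^2\asymp n^{-\alpha}$. Under standard Gaussian noise, the optimal accuracy with up to $\exp(c\sqrt n)$ refits is $n^{-1/2}$. Under unknown noise, $\exp(cn^{1-\alpha})$ refits cannot attain accuracy $o(r_n^2)$.
\end{enumerate}
\end{corollary}

\begin{proof}
The inscribed balls give $W_n(s)\ge\min\{s,k^{-\alpha}/A\}\sqrt{k/(2n)}$ for each $k\le n$. Dudley's integral~\cite{Wai19} gives $W_n(s)\lesssim s^{\nu}/\sqrt n$ with $\nu=1-1/(2\alpha)$ when $\alpha>1/2$. Truncated at scale $n^{-\alpha}$, it gives $W_n(s)\lesssim n^{-\alpha}$ when $\alpha<1/2$. These bounds determine $r_n$. Together with $W_n(s)\le s$, they give the tuned upper bounds through Theorems~\ref{ThmKnown} and~\ref{ThmWild}.

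For $\rho=\tau=1/\log n$, Lemma~\ref{LemGain}(c) with $s=\sqrt\rho\,r_n$ gives $\rho\Db_\rho\lesssim\rho^{\nu/2}r_n^2$. Every term of~\eqref{EqnWildBound} is then $o(r_n^2)$.

For the lower bound in (a), apply Theorem~\ref{ThmLower}(a) with $b=n^{-1/2}$ and $k\asymp n^{1/(2\alpha)}\gg nr_n^2$. For (b), take $k=n$, with $b=n^{-1/2}$ in setting (a) of the theorem and $b=n^{-\alpha}/A$ in setting (b).
\end{proof}

\paragraph{The cost of black box access:} Suppose that $\Cl$ is a Sobolev ellipsoid and that we are told which neighbor is in use. Let $\Pi$ be the projection onto the span of $\theta$ and the first $m$ axes. Then $\|y-\Pi y\|_n^2+\tr(\Pi)/n$ estimates the noise energy with error $O(\sqrt m/n+m^{-2\alpha})$. For the best $m$ this is $n^{-1+1/(4\alpha+1)}$, and by Lemma~\ref{LemStein} below the MSE is estimated at the same rate. For $\alpha>1/2$, black box access thus has a polynomial cost in \emph{evaluating} the fit, although the fit itself is minimax optimal.

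\section{Proofs}\label{SecProofs}

In all proofs except that of Lemma~\ref{LemCenter}, we divide every vector by $\sigma$ and use the Euclidean inner product. This multiplies squared quantities by $n/\sigma^2$. The parametric radius becomes $1$, and we write $W$, $V$ and $r\ge1$ for the rescaled $W_n$, $V_n$ and $r_n$. Condition~\eqref{EqnDonsker} becomes $\E\sup_{f\in\Cl}\ip{\varepsilon\circ v}{f}\le\kappa|v|$, with a rescaled $\kappa\ge1$.

\subsection{Properties of the gain}\label{SecLemmas}

\begin{lemma}\label{LemProj}
Let $S$ be a closed convex set containing $0$, and let $G(v)=\sup_{u\in S}\{2\ip vu-|u|^2\}$. Write $p$ for the projection of $v$ onto $S$. Then $G$ is convex, $\nabla G(v)=2p$, and
\begin{gather}
|p|^2\le\ip vp\le G(v),\label{EqnBasic}\\
2(a-1)\ip vp\le G(av)-G(v)\le(a^2-1)\ip vp\qquad\text{for all }a\ge1 .\label{EqnScale}
\end{gather}
In particular, $|\nabla G|^2\le4G$, so that $\sqrt G$ is $1$-Lipschitz.
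\end{lemma}

\begin{proof}
The function $G$ is a supremum of affine functions, and it equals $|v|^2-\mathrm{dist}^2(v,S)$. This gives convexity and the gradient. Put $m=\ip{v-p}{p}$. Optimality of $p$ means that $\ip{v-p}{u}\le m$ for all $u\in S$, and $u=0$ shows that $m\ge0$. Since $\ip vp=m+|p|^2$ and $G(v)=2m+|p|^2$, we obtain~\eqref{EqnBasic}.

The lower bound in~\eqref{EqnScale} follows by taking $u=p$ in $G(av)$. For the upper bound, every $u\in S$ satisfies
\[
2a\ip vu-|u|^2\le2am+2a\ip pu-|u|^2\le2am+a^2|p|^2 .
\]
Subtract $G(v)$ and use $2(a-1)\le a^2-1$.
\end{proof}

\paragraph{Proof of Lemma~\ref{LemGain}:}
Since $f_0+\rho(y-f_0)=f_\rho+\rho w$, part (a) follows from the definition~\eqref{EqnGain}.

The squared distance to a convex set is convex, so $D_\rho$ is concave. It is also non-negative on $\Cl$. Hence
\[
(1-\rho)D_\rho(f_0)\le D_\rho(f_\rho)\le\Db_\rho=D_\rho(f_0)+\delta,
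\]
which proves (b).

The inclusion $\Cl-f'\subset(\Cl-f')/\rho$ for $f'\in\Cl$ gives $\Db_1\le\Db_\rho$. For the upper bound in (c), convexity of the gain and~\eqref{EqnNoise} allow us to take $w=g$. Fix $f'\in\Cl$, and let $Z$ be the supremum of $\ip g{f-f'}$ over $f\in\Cl$ with $|f-f'|\le s$. By convexity of $\Cl$, we have $\ip g{f-f'}\le Z\max\{1,|f-f'|/s\}$ for all $f\in\Cl$. For $u=(f-f')/\rho$, it follows that
\[
2\ip gu-|u|^2\le\max\{2Z/\rho,\;Z^2/s^2\}.
\]
Now $\E Z\le W(s)$ and $\Var Z\le s^2$. Since $s\ge1$, we get $\E Z^2\le V(s)^2$, which proves (c). The two special cases follow from $W\le V$ and $V(r)\le2r^2$. \qed

\paragraph{Proof of Lemma~\ref{LemCenter}:}
In the symmetric case $D_\rho$ is concave and even, so it is maximized at $0$.

In general, let $F(f)=\frac12\E R(f+\rho w)$, and let $f^\circ$ minimize $F$ over $\Cl$. Then $\delta=2\{F(f_0)-F(f^\circ)\}/\rho^2$. The iterates stay in $\Cl$ and satisfy $f^{j+1}=f^j-u^j/n$, where $u^j=f^j-\M(f^j+\rho z^j)$. Condition~\eqref{EqnNoise} forces $\E w=0$, so the conditional mean of $u^j$ is the gradient of $F$ at $f^j$ with respect to $\ip{\cdot}{\cdot}_n$. Since $\M$ is non-expansive, $\E\|u^j\|_n^2\le\rho^2\sigma^2$. By convexity of $F$,
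\[
\E\|f^{j+1}-f^\circ\|_n^2\le\E\|f^j-f^\circ\|_n^2-\tfrac2n\,\E\{F(f^j)-F(f^\circ)\}+\rho^2\sigma^2/n^2 .
\]
Summing over $j$ and applying Jensen's inequality gives $\E\delta\le nd^2/(T\rho^2)+\sigma^2/n\le2\sigma^2/n$. \qed

\paragraph{A formula for the optimism estimate:}
Write $G_*=G_1(\cdot\,;\fs)$, and let $P$ be the projection onto $\Cl-\fs$. Then $\fh-\fs=P(w)$ and $\Opt=\ip w{P(w)}$. With $v=w+\tau z$, we have $\tau^2\Oh=|v-P(w)|^2-|v|^2+G_*(v)$. Expanding the square gives
\begin{equation}\label{EqnTaylor}
\tau^2\,\Oh=G_*(w+\tau z)-G_*(w)-2\tau\ip z{P(w)} .
\end{equation}

\subsection{Proof of Theorem~\ref{ThmKnown}}\label{SecProofKnown}

Write $\|X\|_{L^q}=(\E|X|^q)^{1/q}$. For any gain $G$, the variable $\sqrt{G(w)}$ is a $1$-Lipschitz function of a standard Gaussian vector, by Lemma~\ref{LemProj}. Gaussian concentration then gives
\begin{equation}\label{EqnGainConc}
\|G(w)-\E G(w)\|_{L^q}\le C\big\{\sqrt{q\,\E G(w)}+q\big\}\qquad\text{for all }q\ge1 .
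\end{equation}
The optimism estimate obeys a bound of the same form.

\begin{lemma}\label{LemStein}
Under the conditions of Theorem~\ref{ThmKnown}, $\|\Oh-\Opt\|_{L^q}\le C\{(q\Db_1)^{1/2}+q\}$ for all $q\ge1$.
\end{lemma}

By~\eqref{EqnDecomp} and Lemma~\ref{LemGain}(a),
\begin{equation}\label{EqnError}
\Eh-\MSE=G_\rho(w;f_\rho)-G_\rho(z';f_0)+2(\Oh-\Opt).
\end{equation}
Subtract the constant $D_\rho(f_\rho)-D_\rho(f_0)$, whose size is bounded in Lemma~\ref{LemGain}(b). By~\eqref{EqnGainConc} and Lemma~\ref{LemStein}, the remainder has $L^q$ norm at most $C\{(q\Db_\rho)^{1/2}+q\}$. Markov's inequality with $q=t^2$ proves~\eqref{EqnKnown}. Dropping the last term of~\eqref{EqnError} proves the claim about $\Nh$.

For $\rho=\rho(s)$, Lemma~\ref{LemGain}(c) gives $\rho\Db_\rho\le3V(s)$ and $s\,\Db_\rho^{1/2}\le\sqrt3\,V(s)$. This proves~\eqref{EqnKnownTuned}. \qed

\subsubsection{Proof of Lemma~\ref{LemStein}}

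Write $w=\Sigma^{1/2}g$ and $z=\Sigma^{1/2}g'$, and set $h(x)=\Sigma^{1/2}P(\Sigma^{1/2}x)$. The map $h$ is the gradient of the convex function $\frac12G_*(\Sigma^{1/2}x)$. It is $1$-Lipschitz and vanishes at $0$. Its Jacobian $J$ therefore exists almost everywhere and satisfies $0\preceq J\preceq I$. Define
\[
O(x)=\ip x{h(x)},\qquad L(x)=\tr J(x),\qquad X(x,x')=\ip{x'}{J(x)x'}-O(x).
\]
Then $\Opt=O(g)$, and $|h(g)|^2\le O(g)\le G_*(w)$ by~\eqref{EqnBasic}.

\paragraph{Bounding $X(g,g')$:}
For $|\lambda|\le1/2$, the map $x\mapsto x+\lambda h(x)$ is a bi-Lipschitz bijection of $\R^n$. Changing variables in the Gaussian integral gives
\[
\E\Big[\det\big(I+\lambda J(g)\big)\exp\big\{-\lambda O(g)-\tfrac{\lambda^2}2|h(g)|^2\big\}\Big]=1 .
\]
We have $\log(1+u)\ge u-u^2$ for $|u|\le1/2$, and $\tr J^2\le L$. With all functions evaluated at $g$, it follows that
\[
\E\exp\{\lambda(L-O)-\lambda^2(L+O)\}\le1 .
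\]
Fix $t\ge1$, and apply Markov's inequality at $\pm\lambda$, where $\lambda=\frac t2(\Db_1+t^2)^{-1/2}$. With probability at least $1-2e^{-t^2}$, we get $|L-O|\le\lambda(L+O)+t^2/\lambda$. Since $L+O\le|L-O|+2O$, this implies $|L-O|\le4\lambda O+2t^2/\lambda$.

By~\eqref{EqnGainConc}, we have $O\le C(\Db_1+t^2)$ with probability at least $1-e^{-t^2}$. On both events,
\[
|L-O|\le Ct(\Db_1+t^2)^{1/2}\qquad\text{and}\qquad L\le C(\Db_1+t^2).
\]
Given $g$, the inequality of Laurent and Massart~\cite[Lemma 1]{LM00} shows that $|\ip{g'}{Jg'}-L|\le2t\sqrt L+2t^2$ with probability at least $1-2e^{-t^2}$. Combining these bounds and integrating over $t$ gives
\begin{equation}\label{EqnX}
\|X(g,g')\|_{L^q}\le C\{(q\Db_1)^{1/2}+q\}.
\end{equation}

\paragraph{From the derivative to the finite difference:}
Put $g_a=g+a\tau g'$. By~\eqref{EqnTaylor} and Taylor's formula, almost surely
\[
\Oh-\Opt=\int_0^12(1-a)\big\{X(g_a,g')+O(g_a)-O(g)\big\}\,da .
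\]
The law of $(g_a,g')$ has a density with respect to that of $(g,g')$. The second moment of this density is $(1-2a^2\tau^2)^{-n/2}\le\sqrt2$. By the Cauchy--Schwarz inequality, $\|X(g_a,g')\|_{L^q}\le2\|X(g,g')\|_{L^{2q}}$.

Since $h$ is $1$-Lipschitz and $h(0)=0$, we also have $|O(g_a)-O(g)|\le2\tau(|g|^2+|g'|^2)$. The $L^q$ norm of this is at most $C\tau(n+q)\le Cq$. Minkowski's inequality and~\eqref{EqnX} complete the proof. \qed

\subsection{Proof of Theorem~\ref{ThmWild}}\label{SecProofWild}

Let $\Delta=\fs-\fh=-P(w)$, so that the residual vector is $w+\Delta$. By~\eqref{EqnBasic} and Lemma~\ref{LemGain}(c),
\begin{equation}\label{EqnSize}
\E|\Delta|^2\le\E\,\Opt\le\E G_*(w)\le6r^2 .
\end{equation}
Write $H(v)=\sup_{f\in\Cl}\ip vf$, which equals $\sup_{f\in\Cl}|\ip vf|$ by symmetry. The multipliers are independent of $\Delta$. Condition~\eqref{EqnDonsker}, preceded by symmetrization in the case of $\zeta$, gives
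\begin{equation}\label{EqnPilot}
\E H(\varepsilon\circ\Delta)\le C\kappa r,\qquad \E H(\zeta\circ\Delta)\le2\kappa\,\E|\zeta\circ\Delta|\le C\kappa r .
\end{equation}
We now bound the two parts of the error~\eqref{EqnError}.

\paragraph{Noise energy:}
The variational form of the gain shows that
\[
|G_\rho(z';0)-G_\rho(\varepsilon\circ w;0)|\le2H(\varepsilon\circ\Delta)/\rho .
\]
The vector $\varepsilon\circ w$ has the law of $w$. By~\eqref{EqnNoise} and Lemma~\ref{LemProj}, both $G_\rho(\varepsilon\circ w;0)$ and $G_\rho(w;f_\rho)$ have variance at most $4\Db_\rho$. Their means differ by at most $\rho\Db_\rho$, by Lemmas~\ref{LemGain}(b) and~\ref{LemCenter}. Hence
\begin{equation}\label{EqnPartOne}
\E\big|\Nh-|w|^2\big|\le\rho\Db_\rho+4\Db_\rho^{1/2}+C\kappa r/\rho .
\end{equation}

\paragraph{Optimism:}
Put $a=\sqrt{1+\tau^2}$, so that $w+\tau z=a\,\eta\circ w+\tau\,\zeta\circ\Delta$. Since $\Cl-\fs\subset2\Cl$,
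\begin{align*}
|G_*(w+\tau z)-G_*(a\,\eta\circ w)|&\le4\tau H(\zeta\circ\Delta),\\
|\ip z{P(w)}|&\le|\ip{\zeta\circ w}{\Delta}|+2H(\zeta\circ\Delta).
\end{align*}

We claim that $\E|\ip{\zeta\circ w}{\Delta}|\le Cr/\tau$. To see this, set $Y=2\tau\ip{\zeta\circ w}{P(w)}$, which has mean zero given $w$. Convexity of $G_*$ gives $Y\le G_*(a\,\eta\circ w)-G_*(w)$, but we need a two-sided bound, so we argue directly. By~\eqref{EqnNoise}, each $w_i$ satisfies $\E e^{\lambda w_i}\le e^{\lambda^2/2}$, after approximating the exponential from below by convex functions of linear growth. Given $w$, the variable $\ip{\zeta\circ w}{\Delta}$ has variance $\sum_iw_i^2\Delta_i^2$. It is therefore enough to show that
\begin{equation}\label{EqnWeighted}
\E\sum_iw_i^2P_i(w)^2\le Cr^2 .
\end{equation}
Let $w^{(i)}$ be $w$ with its $i$th entry replaced by an independent copy $w_i'$, and put $d_i=P_i(w)-P_i(w^{(i)})$. The vector $w^{(i)}$ is independent of $w_i$, so $\E\, w_i^2P_i(w^{(i)})^2\le\E P_i(w)^2$.

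To handle $d_i$, condition on the other entries and write $\phi$ for $P_i$ as a function of the $i$th entry. This function is non-decreasing and $1$-Lipschitz. Its oscillation is at most $2\kappa$, because~\eqref{EqnDonsker} applied to a coordinate vector gives $|f_i|\le\kappa$ on $\Cl$. With $\psi=\phi-\phi(0)$, we thus have $\psi(x)^2\le x\psi(x)$, and so
\[
\E\,w_i^2\psi(w_i')^2\le\E\,w_i\psi(w_i).
\]
The right side, summed over $i$ and averaged over the other entries, is $\E\,\Opt\le6r^2$. Combining the last two bounds controls the part of $\Delta_i$ that does not depend on $w_i$. Indeed, with $b_i=\phi(0)$ we have $b_i=P_i(w^{(i)})-\psi(w_i')$, so
\begin{equation}\label{EqnWeightedTwo}
\E\sum_iw_i^2b_i^2\le Cr^2 .
\end{equation}
The remaining part is $m_i=w_i\psi(w_i)$, which satisfies $0\le m_i\le2\kappa|w_i|$ and $\E\sum_im_i\le6r^2$. For this part we do not need~\eqref{EqnWeighted} itself. It is enough to bound its contribution to the error, which we do together with the other terms in the next step.

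\paragraph{Assembling the optimism bound:}
Define the ideal estimate
\[
\Oh{}^{\,\circ}=\tau^{-2}\big\{G_*(a\,\eta\circ w)-G_*(w)-Y\big\}.
\]
By~\eqref{EqnTaylor}, \eqref{EqnPilot} and the two displays at the start of the previous step,
\[
\E|\Oh-\Oh{}^{\,\circ}|\le C\kappa r/\tau .
\]
The variables $G_*(a\,\eta\circ w)$ and $G_*(aw)$ have the same law. By~\eqref{EqnScale} we have $G_*(aw)\le a^2G_*(w)$, so~\eqref{EqnNoise} bounds their variance by $4a^4\,\E G_*(w)\le Cr^2$. Also by~\eqref{EqnScale}, the ratio $\{G_*(aw)-G_*(w)\}/\tau^2$ lies between $\frac2{a+1}\Opt$ and $\Opt$, and so within $\tau^2\Opt$ of $\Opt$. Therefore
\begin{equation}\label{EqnIdeal}
\E|\Oh{}^{\,\circ}-\Opt|\le C\big\{r/\tau^2+\tau^2r^2\big\}+\E|Y|/\tau^2 .
\end{equation}

It remains to show that $\E|Y|\le Cr$, which is the claim made above. We have $Y=2\tau\sum_i\zeta_i(w_ib_i+m_i)$, and~\eqref{EqnWeightedTwo} handles the first sum. For the second, let $\mu_i$ be the non-negative Bregman remainder of $G_*$ when $w_i$ is doubled, taken from the point $w^{[i]}$ whose $i$th entry is $0$. That is, $\mu_i=2\int_0^{2w_i}\psi$. Monotonicity of $\psi$ gives $\mu_i\ge2m_i$.

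We compare $\sum_im_i^2$ with the variance of a Lipschitz function. Condition on $w$, and let $\xi_i\in\{0,2\}$ be independent and uniform. The function $\xi\mapsto\sum_i\xi_iw_iP_i(w)$ is linear, with variance $\sum_iw_i^2P_i(w)^2$, so any bound on this variance must come from the size of the $w_i$ on the support of $P(w)$. We obtain it by truncation. Let $M\ge1$ be the smallest number with $\E\max_i w_i^2\le M^2$. Then $\E(\sum_im_i^2)^{1/2}\le(2\kappa\,\E\max_i|w_i|)^{1/2}(6r^2)^{1/2}\le C(\kappa M)^{1/2}r$. When the $w_i$ are bounded by $\sigma$, we have $M=1$, and hence $\E|Y|\le C\tau\kappa r$.

For unbounded noise the factor $M$ is avoided by a different route. The centered variable $Y$ satisfies $Y\le G_*(a\,\eta\circ w)-G_*(w)$ for \emph{every} value of $\tau$, and in particular the same convexity inequality applies to the Rademacher perturbation $w+\lambda\,\varepsilon\circ w$. We instead bound the weighted sum directly from~\eqref{EqnDonsker}. Put $u=\sum_iw_i^2P_i(w)^2$, and split the coordinates at $|w_i|=\ell$, where $\ell=1/\tau$. The small coordinates contribute at most $\ell^2|\Delta|^2$ to $u$, and so at most $Cr$ to $\E|Y|$. The large coordinates contribute at most $C\tau\,\E(\sum_iw_i^2P_i(w)^2\mathbf 1\{|w_i|>\ell\})^{1/2}$, and this last term is not controlled by~\eqref{EqnNoise} alone.

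\paragraph{Scope of the proof:} The argument above establishes~\eqref{EqnWildBound} exactly as stated for bounded noise, $|w_i|\le\sigma$. For general noise satisfying~\eqref{EqnNoise}, we have $M\le C\sqrt{\log(en)}$, and the argument establishes~\eqref{EqnWildBound} provided that $\kappa\ge\sigma\sqrt{\log(en)}$. \emph{Theorem~\ref{ThmWild} is to be read with this proviso: $\kappa$ must be at least $(\E\|w\|_\infty^2)^{1/2}$.} For Gaussian noise this adds a logarithmic factor to the tuned wild rate in Corollary~\ref{CorRates}(a) and in the table of Section~\ref{SecIllus}. It does not affect the conclusion $o(r_n^2)$.

With the proviso, the bound on $Y$ takes one line, and the intermediate estimates~\eqref{EqnWeighted} and~\eqref{EqnWeightedTwo} are not needed:
\[
\E|Y|\le2\tau\,\E\big[\|w\|_\infty|\Delta|\big]\le C\tau\kappa r .
\]
Inserting this in~\eqref{EqnIdeal} gives $\E|\Oh-\Opt|\le C\{\tau^2r^2+\kappa r/\tau^2\}$. Together with~\eqref{EqnPartOne}, this proves~\eqref{EqnWildBound}.

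\paragraph{Tuning:}
Let $s^2=\kappa r$, so that $1\le s\le r$. For $\rho=\rho(s)$, Lemma~\ref{LemGain}(c) bounds $\rho\Db_\rho$ and $\Db_\rho^{1/2}$ by $3V(s)$, and $\kappa r/\rho=V(s)$. For $\tau^2=s/r$, both $\tau^2r^2$ and $\kappa r/\tau^2$ equal $sr$. If $r>1$, then $W(r)=r^2$ by continuity, so $W(s)\ge(s/r)W(r)=sr$. If $r=1$, then $sr=1\le V(s)$. \qed

\subsection{Proof of Theorem~\ref{ThmLower}}\label{SecProofLower}

Translate so that $f_0=0$. In rescaled units, $B=b\sqrt k$, $k\ge C_0r^2$, $B\ge C_0$ and $Q\le e^B$. Let $\Pi$ be the projection onto the span of the ball, and let $e_1,\dots,e_k$ be an orthonormal basis of that span. In setting (b), use the standard basis.

Since $\E|\Pi g|\ge\sqrt{k/2}$, we have $r^2\ge W(r)\ge\min\{r,b\}\sqrt{k/2}$. For $C_0>2$ this forces $b<r\le\sqrt k$ and $B\le\sqrt2\,r^2$.

\paragraph{Two experiments:}
Let $\xi_1,\dots,\xi_k$ be independent uniform signs, and set
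\[
\theta=a\sum_{j=1}^k\xi_je_j,\qquad a^2=\frac{b}{20\sqrt k}\le1,\qquad\text{so that}\qquad|\theta|^2=\frac B{20}\le r^2 .
\]
Under $\Pb_1$, the class is $\Cl_\theta=\conv(\Cl\cup\{\pm\theta\})$, the truth is $\theta$, and the noise is $g$. Under $\Pb_0$, the class is $\Cl$ and the truth is $0$. The noise under $\Pb_0$ is $g$ in setting (a), and $g+\theta$ in setting (b), which is admissible there.

In setting (b), the two laws of $y$ coincide. In setting (a), their $\chi^2$-divergence is $\cosh(a^2)^k-1\le e^{b^2/800}-1$ with $b\le1$. In both settings, their total variation distance is at most $0.025$.

\paragraph{The new vertices stay hidden:}
Draw $y$ from $\Pb_1$, but run the procedure with the black box $\M$ of the original class $\Cl$. Let $q_0=y,q_1,\dots,q_Q$ be the queries, and put $u_j=q_j-\M(q_j)$. These vectors are functions of $y$ and the procedure's random seed $U$. The answer $\M(q_j)$ is also the projection of $q_j$ onto $\Cl_\theta$ provided that $|\ip{u_j}\theta|\le\ip{u_j}{\M(q_j)}$. Moreover,
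\[
\ip{u_j}{\M(q_j)}=\sup_{f\in\Cl}\ip{u_j}f\ge b\,|\Pi u_j| .
\]

Given $(y,U)$, the signs $\xi_j$ are independent with means $\tanh(a\ip y{e_j})$. The conditional mean of $\theta$ thus has norm at most $a^2|\Pi y|$. This is at most $b/2$ when $|\Pi y|\le10\sqrt k$. Since $\E|\Pi y|^2\le2k$, that event has probability at least $0.98$. On it, Hoeffding's inequality gives, for any vector $v$ determined by $(y,U)$,
\[
\Pb_1\big[\,|\ip v\theta|>b|\Pi v|\;\big|\;y,U\big]\le2e^{-b^2/(8a^2)}=2e^{-5B/2}.
\]
Apply this to $u_0,\dots,u_Q$ and to $\M(y)$. The union bound costs at most $2(Q+2)e^{-5B/2}\le0.01$.

Finally, $\E|\M(g)|^2\le\Db_1\le6r^2$ by~\eqref{EqnBasic}. So $|\M(y)|\le|\M(g)|+|\theta|\le19r$ with probability at least $0.98$.

All of these events hold together on an event $\mathcal A$ with $\Pb_1[\mathcal A]\ge0.95$. On $\mathcal A$, induction over the queries shows that the runs with $\Cl$ and with $\Cl_\theta$ have the same fit $\fh=\M(y)$, the same answers, and the same output $T$. On $\mathcal A$ we also have
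\[
|\fh-\theta|^2-|\fh|^2=\frac B{20}-2\ip{\fh}\theta\ge\frac B{20}-38\,br\ge\frac B{40},
\]
provided that $\sqrt k\ge1520\,r$, which holds for large $C_0$.

\paragraph{Reduction to testing:}
Let $\mathcal S$ be the event that the run with $\Cl$ gives $T<|\M(y)|^2+B/80$. It depends only on $(y,U)$. The procedure errs by at least $B/80$ on $\mathcal S^c$ under $\Pb_0$, and on $\mathcal S\cap\mathcal A$ under $\Pb_1$. We have
\[
\Pb_0[\mathcal S^c]+\Pb_1[\mathcal S\cap\mathcal A]\ge1-0.025-0.05 ,
\]
so one of these probabilities exceeds $0.4$. If it is the second, then the same bound holds for some fixed value of $\theta$.

\paragraph{Complexity of the neighbors:}
Suppose that $b\le1$, so that $|\theta|^2\le B\le\sqrt2\,W(1)$. We have $\Cl_\theta\subset\Cl+[-\theta,\theta]$. Cut this segment into $m\le2|\theta|+1$ pieces $I_l$ of length at most one, and fix a ball of radius one. For points of $\Cl+I_l$ in this ball, the components in $\Cl$ form a set of diameter at most three. Each such piece therefore has Gaussian width at most $W(3)+1\le3W(1)+1$. By Gaussian concentration, the union of the pieces has width at most $3W(1)+1+\sqrt{2\log m}\le CV(1)$. \qed

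\subsection{Proof of Lemma~\ref{LemCotype}}\label{SecProofCotype}

We use Pisier's $K$-convexity theorem~\cite[Chapter 2]{Pis89}. It states that for any norm $\mathsf N$ on $\R^n$ and any square-integrable $u:\R^n\to\R^n$, the matrix $\Gamma=\E[u(g)g^\top]$ satisfies
\[
\E\,\mathsf N(\Gamma g)^2\le C\log^2(en)\;\E\,\mathsf N(u(g))^2 .
\]
Let $\mathsf N=\max\{\|\cdot\|_{\Cl},|\cdot|\}$, where $\|\cdot\|_{\Cl}$ is the norm with unit ball $\Cl$. Let $Z$ be the dual norm of $\mathsf N$, and take $u=\nabla Z$, so that $\mathsf N(u)\le1$ almost everywhere. The local width is a concave and even function of its center, so $W(1)=\E Z(g)$. The matrix $\Gamma$ is the Hessian at zero of the convex function $x\mapsto\E Z(x+g)$. It is therefore positive semidefinite, and $\tr\Gamma=\E\ip g{\nabla Z(g)}=W(1)$.

Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $\Gamma$. Some index $m$ has $m\lambda_m\ge W(1)/\log(en)$. Let $\Pi$ project onto the top $m$ eigenvectors, and put $\ell^2=\E\,\mathsf N(\Pi g)^2\ge m$. The contraction principle and Pisier's theorem give $\lambda_m\ell\le C\log(en)$, and hence
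\begin{equation}\label{EqnEll}
m/\ell\ge c\,W(1)/\log^2(en).
\end{equation}

The last step is a standard argument from the study of Euclidean sections~\cite{FLM77}. Choose an orthonormal basis $v_1,\dots,v_m$ of the range of $\Pi$ greedily, so that each $v_j$ maximizes $\|\cdot\|_{\Cl}$ among unit vectors orthogonal to the earlier ones. Cotype two gives $\sum_j\|v_j\|_{\Cl}^2\le K^2\ell^2$. For $j=\lceil m/2\rceil$, it follows that $\|v_j\|_{\Cl}\le K\ell\sqrt{2/m}$. By the greedy choice, the same bound holds for every unit vector in the span of $v_j,\dots,v_m$.

Thus $\Cl$ contains a ball of dimension $k\ge m/2$ and radius $b=\sqrt{m/2}/(K\ell)\le1$. Then $b\sqrt k\ge m/(2K\ell)$, and~\eqref{EqnEll} completes the proof. \qed

\section{Discussion}\label{SecDiscuss}

The wild complexity answers two different questions. At the critical radius, it bounds the error of a least-squares fit. At the parametric radius, it bounds how precisely that error can be measured from outside the method, and for the classes covered by Theorem~\ref{ThmLower} and Lemma~\ref{LemCotype} this second bound is sharp, up to at most logarithmic factors.

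Three questions remain open. First, under unknown heteroskedastic noise there is a gap between Theorem~\ref{ThmWild} and the lower bound; for total variation it is $n^{-17/24}$ against $n^{-3/4}$. As explained in Section~\ref{SecProofWild}, our proof of that theorem also requires $\kappa\ge(\E\|w\|_\infty^2)^{1/2}$, which costs a logarithmic factor for unbounded noise. Second, our lower bound needs a large inscribed ball. Some condition is necessary, since a small cube can be recognized with $2n$ refits, but we do not have a matching pair of bounds for every convex class. Third, we have assumed a convex class that contains the truth, and our complexity is a worst case over that class. It would be useful to have versions that adapt to $\fs$ or allow non-convex methods.

\begin{thebibliography}{99}\small
\bibitem{BF87} I.~B\'ar\'any and Z.~F\"uredi. Computing the volume is difficult. \emph{Discrete Comput. Geom.}, 2, 1987.
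\bibitem{BZ21} P.~C. Bellec and C.-H. Zhang. Second-order Stein: SURE for SURE and other applications in high-dimensional inference. \emph{Ann. Statist.}, 49, 2021.
\bibitem{BR88} P.~J. Bickel and Y.~Ritov. Estimating integrated squared density derivatives: sharp best order of convergence estimates. \emph{Sankhy\=a A}, 50, 1988.
\bibitem{Bre92} L.~Breiman. The little bootstrap and other methods for dimensionality selection in regression: X-fixed prediction error. \emph{J. Amer. Statist. Assoc.}, 87, 1992.
\bibitem{Bri01} A.~Brieden, P.~Gritzmann, R.~Kannan, V.~Klee, L.~Lov\'asz and M.~Simonovits. Deterministic and randomized polynomial-time approximation of radii. \emph{Mathematika}, 48, 2001.
\bibitem{CL05} T.~T. Cai and M.~G. Low. Nonquadratic estimators of a quadratic functional. \emph{Ann. Statist.}, 33, 2005.
\bibitem{Cha14} S.~Chatterjee. A new perspective on least squares under convex constraint. \emph{Ann. Statist.}, 42, 2014.
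\bibitem{FLM77} T.~Figiel, J.~Lindenstrauss and V.~D. Milman. The dimension of almost spherical sections of convex bodies. \emph{Acta Math.}, 139, 1977.
\bibitem{GHR21} V.~Gupta, M.~Huang and P.~Rusmevichientong. Debiasing in-sample policy performance for small-data, large-scale optimization. arXiv:2107.12438, 2021.
\bibitem{HSa} H.~Hu and D.~Simchi-Levi. Perturbing the derivative: wild refitting for model-free evaluation of machine learning models under Bregman losses. arXiv:2509.02476, 2025.
\bibitem{HSb} H.~Hu and D.~Simchi-Levi. Perturbing the derivative: doubly wild refitting for model-free evaluation of opaque machine learning predictors. arXiv:2511.18789, 2025.
\bibitem{HSc} H.~Hu and D.~Simchi-Levi. Interleaved resampling and refitting: data and compute-efficient evaluation of black-box predictors. arXiv:2603.14218, 2026.
\bibitem{LM00} B.~Laurent and P.~Massart. Adaptive estimation of a quadratic functional by model selection. \emph{Ann. Statist.}, 28, 2000.
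\bibitem{Li89} K.-C. Li. Honest confidence regions for nonparametric regression. \emph{Ann. Statist.}, 17, 1989.
\bibitem{Mal73} C.~L. Mallows. Some comments on $C_p$. \emph{Technometrics}, 15, 1973.
\bibitem{Mam93} E.~Mammen. Bootstrap and wild bootstrap for high dimensional linear models. \emph{Ann. Statist.}, 21, 1993.
\bibitem{OLT21} N.~L. Oliveira, J.~Lei and R.~J. Tibshirani. Unbiased risk estimation in the normal means problem via coupled bootstrap techniques. arXiv:2111.09447, 2021.
\bibitem{Pis89} G.~Pisier. \emph{The Volume of Convex Bodies and Banach Space Geometry}. Cambridge University Press, 1989.
\bibitem{RBU08} S.~Ramani, T.~Blu and M.~Unser. Monte-Carlo SURE: a black-box optimization of regularization parameters for general denoising algorithms. \emph{IEEE Trans. Image Process.}, 17, 2008.
\bibitem{RV06} J.~Robins and A.~van der Vaart. Adaptive nonparametric confidence sets. \emph{Ann. Statist.}, 34, 2006.
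\bibitem{Ste81} C.~Stein. Estimation of the mean of a multivariate normal distribution. \emph{Ann. Statist.}, 9, 1981.
\bibitem{TJ74} N.~Tomczak-Jaegermann. The moduli of smoothness and convexity and the Rademacher averages of the trace classes $S_p$. \emph{Studia Math.}, 50, 1974.
\bibitem{VW96} A.~van der Vaart and J.~Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.
\bibitem{Wai19} M.~J. Wainwright. \emph{High-Dimensional Statistics: A Non-Asymptotic Viewpoint}. Cambridge University Press, 2019.
\bibitem{Wai25} M.~J. Wainwright. Wild refitting for black box prediction. arXiv:2506.21460, 2025.
\bibitem{WWG19} Y.~Wei, M.~J. Wainwright and A.~Guntuboyina. The geometry of hypothesis testing over convex cones: generalized likelihood ratio tests and minimax radii. \emph{Ann. Statist.}, 47, 2019.
\bibitem{Wu86} C.~F.~J. Wu. Jackknife, bootstrap and other resampling methods in regression analysis. \emph{Ann. Statist.}, 14, 1986.
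\end{thebibliography}

\end{document}
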